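# Which Lagrange multipliers decide local optimality in bilevel programming?

Claude

*Autonomous unpublished manuscript*

**Abstract** Dempe and Dutta proved that a point is locally optimal for a bilevel program with convex lower level if Slater's condition holds and the point, together with every lower level multiplier, is locally optimal for the Karush–Kuhn–Tucker reformulation. We determine how far these two hypotheses can be relaxed, and we allow conic constraints. First, Slater's condition can be replaced by a uniform error bound, and by nothing weaker if the theorem is to hold for all objective functions. Second, we characterize all sets of multipliers to which the test can be restricted, if it is to work for every upper level objective and every linear tilt of the lower level objective that vanishes at the reference parameter. This characterization presupposes no constraint qualification and covers polyhedral, second-order and semidefinite cones. Third, for a fixed definable (e.g. semialgebraic) lower level problem with $n$ parameters that satisfies the error bound, a set of multipliers of dimension at most $n-1$ suffices, and two multipliers suffice if $n=1$. No rank condition is needed. The dimension bound is attained, and it fails for $C^\infty$ data.

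**Keywords** Bilevel programming · Mathematical programs with complementarity constraints · Local optimum · Lagrange multipliers · Error bounds

**Mathematics Subject Classification** 90C30 · 90C31 · 90C33

## 1 Introduction

In a bilevel programming problem a leader selects $x$ from a closed set $X\subseteq\mathbb R^n$, and a follower answers with

$$y\in\Psi(x):=\operatorname*{Argmin}_y\{f(x,y):y\in Y(x)\},\qquad Y(x):=\{y\in\mathbb R^m:g(x,y)\in -C\}.\tag{1.1}$$

Here $C\subseteq\mathbb R^p$ is a closed convex cone with dual cone $D=\{u:u^\top c\ge0\ \forall c\in C\}$. Ordinary inequalities correspond to $C=D=\mathbb R^p_+$. In the optimistic formulation the leader solves

$$\min_{x,y}\{F(x,y):x\in X,\ y\in\Psi(x)\}.\tag{1.2}$$

Throughout, $F,f,g,\nabla_yf,\nabla_yg$ are continuous, and the functions $f(x,\cdot)$ and $u^\top g(x,\cdot)$ are convex for all $x\in X$, $u\in D$. Put $L=f+u^\top g$. The Karush–Kuhn–Tucker conditions of (1.1) lead to the mathematical program with complementarity constraints (MPCC)

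$$\min_{x,y,u}\{F(x,y):x\in X,\ \nabla_yL(x,y,u)=0,\ g(x,y)\in-C,\ u\in D,\ u^\top g(x,y)=0\}.\tag{1.3}$$

A local optimal solution of (1.3) need not give one of (1.2). For $C=\mathbb R^p_+$, Dempe and Dutta [6, Theorem 3.2] proved that $(\bar x,\bar y)$ is locally optimal for (1.2) if Slater's condition holds at $\bar x$ and $(\bar x,\bar y,u)$ is locally optimal for (1.3) for *all* multipliers $u$. Under the additional constant rank constraint qualification, the vertices of the multiplier set suffice [6, Corollary 3.3].

The comparison of the two problems has been carried over to nonsmooth [7], pessimistic [2] and multi-follower [5] models. The closest general result is due to Benko and Mehlitz [3, Theorem 4.5]. It shows that the test with all multipliers is valid if the multiplier mapping is inner semicompact, and that one multiplier suffices if the mapping is inner semicontinuous there. Levin, Kileel and Boumal [11] proved that an abstract lift preserves local minima for all objectives exactly where it is open. These results leave open which constraint systems admit the test, and which sets between one multiplier and all of them can be used. We answer both questions.

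In Sect. 2 we show that a uniform error bound is the weakest condition on the constraints under which the theorem of Dempe and Dutta holds for all $f$ and $F$. Its sufficiency follows from known arguments; the necessity is the new part.

Section 3 contains the main result, Theorem 3.3. It applies if the faces of $D$ do not collapse, which is true for polyhedral, second-order and semidefinite cones. It describes, in terms of the constraints, *all* sets of multipliers that give a valid test for every $F$ and every linear tilt of $f$ vanishing at $\bar x$. In this sense we obtain necessary and sufficient conditions for the test with a single multiplier and, when $C=\mathbb R^p_+$, for the test with finitely many.

In Sect. 4 we keep $f$ fixed. For definable data, whenever the test with all multipliers is valid, it can be restricted to a set of dimension at most $n-1$, however degenerate the follower's constraints are.

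## 2 Regularity of the lower level problem

Write $z=(x,y)$. Let $Z=\{z:x\in X,\ y\in Y(x)\}$, and let $G\subseteq Z$ be the feasible set of (1.2). For $z\in Z$ let $N(z)$ be the normal cone to $Y(x)$ at $y$, and let $A(z)$ be the $m\times p$ matrix with columns $\nabla_yg_i(z)$. Put

$$D(z)=\{u\in D:u^\top g(z)=0\},\qquad \Lambda(z,b)=\{u\in D(z):A(z)u=b\}.$$

Then $D(z)$ is a face of $D$, and $\Lambda(z):=\Lambda(z,-\nabla_yf(z))$ is the set of Lagrange multipliers. We use three standard facts.

- **(F1)** $A(z)D(z)\subseteq N(z)$, and $z\in G$ if and only if $-\nabla_yf(z)\in N(z)$.
- **(F2)** The mapping $(z,b)\mapsto\Lambda(z,b)$ has a closed graph.
- **(F3)** $\Lambda(x,y)$ is the same set for all $y\in\Psi(x)$.

For (F3), let $u\in\Lambda(x,y)$ and $y'\in\Psi(x)$. Then $f(x,y')=L(x,y,u)\le L(x,y',u)\le f(x,y')$. So $u^\top g(x,y')=0$ and $y'$ minimizes $L(x,\cdot,u)$.

Limits of sets are taken in the sense of Painlevé and Kuratowski. The outer limit $\operatorname{Ls}S_k$ consists of all limits of points $u^k\in S_k$ along subsequences. Open balls are denoted by $B(\cdot,\cdot)$.

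Fix $\bar z=(\bar x,\bar y)\in G$ with $\bar\Lambda:=\Lambda(\bar z)\ne\emptyset$, and put $\bar b=-\nabla_yf(\bar z)$. A sequence $z^k\in Z$ is *admissible* if $z^k\to\bar z$ and $x^k\neq\bar x$ for all $k$.

**Definition 2.1** A multiplier $u\in\bar\Lambda$ is *revealing* if $(\bar z,u)$ is not locally optimal for (1.3). A nonempty set $T\subseteq\bar\Lambda$ is *decisive* if it contains a revealing multiplier for every $F$ for which $\bar z$ is not locally optimal for (1.2). A *tilt* of $f$ is a function $f(x,y)+c(x)^\top y$ with $c$ continuous and $c(\bar x)=0$. The set $T$ is *stably decisive* if it is decisive for every tilt of $f$.

A tilt does not change the follower's problem at $\bar x$. By (F1), a local optimal solution of (1.2) has no revealing multiplier. So if $T$ is decisive, $\bar z$ is locally optimal for (1.2) if and only if $(\bar z,u)$ is locally optimal for (1.3) for all $u\in T$. The theorem of Dempe and Dutta says that $\bar\Lambda$ is decisive under Slater's condition.

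We will need the following boundedness property.

**Condition (B):** There are $\kappa,\varepsilon>0$ such that $\Lambda(z,b)$ contains an element of norm at most $\kappa$ whenever $z\in Z\cap B(\bar z,\varepsilon)$, $x\ne\bar x$ and $b\in N(z)\cap B(\bar b,\varepsilon)$.

Building an objective function from a sequence, as in the next lemma, is a device also used in [11].

**Lemma 2.2** *Let $\emptyset\neq T\subseteq\bar\Lambda$.*

*(a) For each admissible sequence in $G$ there is $F\in C^\infty$ such that $\bar z$ is not locally optimal for (1.2) and the set of revealing multipliers is $\operatorname{Ls}\Lambda(z^k)$.*

*(b) $T$ is decisive if and only if it meets $\operatorname{Ls}\Lambda(z^k)$ for each admissible sequence in $G$.*

*(c) $T$ is stably decisive if and only if it meets $\operatorname{Ls}\Lambda(z^k,b^k)$ for each admissible sequence and all $b^k\in N(z^k)$ with $b^k\to\bar b$.*

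*(d) $\bar\Lambda$ is stably decisive if and only if (B) holds.*

*Statements (b)–(d) remain true if only functions $F\in C^\infty$ are admitted.*

*Proof* (a) By (F2) and compactness there are radii $0<r_k<\|z^k-\bar z\|/2$ such that

$$z\in Z\cap B(z^k,r_k),\ \ u\in\Lambda(z),\ \ \|u\|\le k\quad\Longrightarrow\quad\operatorname{dist}(u,\Lambda(z^k))\le1/k,$$

where the distance to the empty set is $+\infty$. Take a $C^\infty$ function $F$ that is negative on the union of the balls $B(z^k,r_k)$ and zero elsewhere. Then $F(z^k)<0=F(\bar z)$. So $\bar z$ is not locally optimal, and every element of $\operatorname{Ls}\Lambda(z^k)$ is revealing.

Conversely, let feasible points $(\zeta^j,u^j)$ of (1.3) converge to $(\bar z,u)$ with $\zeta^j\in B(z^{k_j},r_{k_j})$. Each ball has positive distance from $\bar z$, so $k_j\to\infty$. Hence $\operatorname{dist}(u^j,\Lambda(z^{k_j}))\to0$, and $u\in\operatorname{Ls}\Lambda(z^k)$.

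(b) Necessity follows from (a). If $\bar z$ is not locally optimal, there are $z^k\in G$ with $z^k\to\bar z$ and $F(z^k)<F(\bar z)$. All elements of $\operatorname{Ls}\Lambda(z^k)$ are revealing. If $x^k=\bar x$ infinitely often, this set is $\bar\Lambda$ by (F2) and (F3). Otherwise a tail of the sequence is admissible. In both cases the set meets $T$.

(c) Sufficiency follows from (b) and (F1). For necessity, pass to a subsequence with distinct $x^k$, which can only shrink the outer limit. Put $c(\bar x)=0$ and $c(x^k)=-b^k-\nabla_yf(z^k)$. These values tend to zero, so $c$ has a continuous extension to $\mathbb R^n$. For the resulting tilt, $z^k$ is feasible for (1.2) and its multiplier set is $\Lambda(z^k,b^k)$. Now apply (b).

(d) Under (B), the outer limits in (c) are nonempty, and they lie in $\bar\Lambda$ by (F2). If (B) fails, there are sequences as in (c) for which $\Lambda(z^k,b^k)$ has no element of norm at most $k$. Their outer limit is empty. □

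The next theorem identifies the constraint qualification behind (B).

**Theorem 2.3** *Let $X$, $C$, $g$ and $\bar z\in Z$ be given. The following are equivalent.*

*(i) There are $\kappa,\varepsilon>0$ such that*

$$\operatorname{dist}(y,Y(x))\le\kappa\operatorname{dist}(g(x,y),-C)\tag{2.1}$$

*for all $y\in B(\bar y,\varepsilon)$ and all $x\in X$ with $0<\|x-\bar x\|<\varepsilon$ and $Y(x)\cap B(\bar y,\varepsilon)\neq\emptyset$.*

*(ii) For all $f$ with $\Lambda(\bar z)\neq\emptyset$ and all $F$, local optimality of $(\bar z,u)$ in (1.3) for all $u\in\Lambda(\bar z)$ implies local optimality of $\bar z$ in (1.2).*

*(iii) The implication in (ii) holds for all $F\in C^\infty$ and all tilts $f$ of $\frac12\|y-\bar y\|^2$.*

*Moreover, (i) implies (B) for every $\bar b$.*

*Proof* We use the identity $\operatorname{dist}(w,-C)=\max\{u^\top w:u\in D,\ \|u\|\le1\}$.

(i)⇒(ii). Let $z\in Z\cap B(\bar z,\varepsilon)$, $x\ne\bar x$ and $b\in N(z)$. For $y'$ near $y$,

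$$b^\top(y'-y)\le\|b\|\operatorname{dist}(y',Y(x))\le\max\{u^\top g(x,y'):u\in D,\ \|u\|\le\kappa\|b\|\}.$$

The right-hand side is convex in $y'$ and vanishes at $y$, so $b$ is one of its subgradients at $y$. The subdifferential of such a maximum over a compact set is the convex hull of the gradients of the active functions [9, Theorem VI.4.4.2]. Hence $b=A(z)u$ for some $u\in D(z)$ with $\|u\|\le\kappa\|b\|$. This gives (B) for every $\bar b$, and (ii) follows from Lemma 2.2(d).

(ii)⇒(iii) is clear, because here $0\in\Lambda(\bar z)$.

(iii)⇒(i). By Lemma 2.2(d), (B) holds at $\bar b=0$ with some $\kappa,\varepsilon$. Put $\kappa'=2\kappa/\varepsilon$. By scaling, for every $z$ as in (B) and every $b\in N(z)$ there is $u\in\Lambda(z,b)$ with $\|u\|\le\kappa'\|b\|$.

Take $x,y$ as in (i), with $\varepsilon/4$ in place of $\varepsilon$. Let $\hat y$ be the projection of $y$ onto $Y(x)$. Then $\|\hat y-y\|<\varepsilon/2$, so $\hat z=(x,\hat y)\in B(\bar z,\varepsilon)$. Choose $u$ as above for $b=y-\hat y\in N(\hat z)$. Convexity and $u^\top g(\hat z)=0$ give

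$$\|b\|^2=(A(\hat z)u)^\top(y-\hat y)\le u^\top g(x,y)\le\kappa'\|b\|\operatorname{dist}(g(x,y),-C).$$

This is (2.1). □

Condition (i) is a variant of R-regularity, also called Robinson stability. The two estimates in the proof follow the known link between this property and bounded multipliers; see [12, Theorem 3.2] and [8].

Slater's condition $g(\bar x,y^0)\in-\operatorname{int}C$ implies (i), by an argument of Robinson [13]. Indeed, there is $\sigma>0$ with $u^\top g(x,y^0)\le-\sigma\|u\|$ for all $u\in D$ and all $x$ near $\bar x$. With $r=\operatorname{dist}(g(x,y),-C)$, the point $y+\frac r{r+\sigma}(y^0-y)$ then lies in $Y(x)$. By Hoffman's theorem [10], (i) also holds for all systems $My\le h(x)$, with or without Slater points.

The mere existence of multipliers is not enough.

*Example 2.4* Let $X=\mathbb R$, $F=-x$, and consider $\min_y\{\frac12(y-x)^2:x^2y\le0\}$. The solution is $y=\min\{x,0\}$, and a multiplier exists for every $x$. For $x>0$ the only multiplier is $1/x$. Hence $(0,0,u)$ is locally optimal for (1.3) for every $u\in\bar\Lambda=[0,\infty)$. But $(0,0)$ is not locally optimal for (1.2).

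## 3 Local optimal solutions

We now determine all stably decisive sets. In this section the cone $D$ is assumed to have the following property.

**Condition (U):** If faces $E_k$ of $D$ converge to a cone $E$, then $\dim E_k=\dim E$ for all large $k$.

This holds for polyhedral cones, which have finitely many faces. It holds if all but finitely many faces are rays, as for the second-order cone. It holds for the semidefinite cone, whose faces of a given dimension form one orbit of the compact orthogonal group. It is also inherited by finite products. We will use that every sequence of closed cones has a convergent subsequence [15, Theorem 4.18].

Call a face $E$ of $D(z)$ *saturated at* $z$ if

$$\Lambda(z,A(z)u)\subseteq E\quad\text{for all }u\in E.$$

The face $D(z)$ itself is saturated. For $C=\mathbb R^p_+$ the faces of $D$ are the cones $\mathbb R^J_+=\{u\ge0:u_i=0\ \forall i\notin J\}$. Such a face is saturated exactly when $J$ lists all active gradients lying in one face of the cone generated by the active gradients.

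**Lemma 3.1** *If $\Lambda(z,b)\ne\emptyset$, then the smallest face $E$ of $D$ containing $\Lambda(z,b)$ is saturated at $z$, and $\Lambda(z,b)$ meets $\operatorname{ri}E$.*

*Proof* Take $v\in\operatorname{ri}\Lambda(z,b)$. The face that has $v$ in its relative interior contains $\Lambda(z,b)$ [14, Theorems 18.1, 18.2], so it equals $E$. Clearly $E\subseteq D(z)$. Let $u\in E$ and $u'\in\Lambda(z,A(z)u)$. For small $t>0$ we have $v-tu\in E$, and so $(v-tu)+tu'\in\Lambda(z,b)\subseteq E$. Since $E$ is a face, $u'\in E$. □

Call $(E,K)$ a *limit pair* if there are an admissible sequence $z^k$ and faces $E_k$ saturated at $z^k$ such that

$$E_k\to E,\qquad K_k:=\ker A(z^k)\cap\operatorname{span}E_k\to K.\tag{3.1}$$

Limit pairs depend only on the constraints. A *slice* is a set

$$S=(v+K)\cap E,\qquad\text{where }(E,K)\text{ is a limit pair},\ \ v\in\operatorname{ri}E,\ \ A(\bar z)v=\bar b.\tag{3.2}$$

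Since $E\subseteq D(\bar z)$ and $K\subseteq\ker A(\bar z)$, every slice lies in $\bar\Lambda$.

**Lemma 3.2** *Assume (U) and (3.1). If $v^k\in E_k$ and $v^k\to v\in\operatorname{ri}E$, then $(v^k+K_k)\cap E_k\to(v+K)\cap E$.*

*Proof* The outer limit is clearly contained in $(v+K)\cap E$. For the converse, first let $u=v+h\in\operatorname{ri}E$ with $h\in K$. Choose $h^k\in K_k$ with $h^k\to h$, and put $u^k=v^k+h^k\in\operatorname{span}E_k$.

Take a simplex in $E$ of dimension $\dim E$ that has $u$ in its relative interior, and approximate its vertices by points of $E_k$. For large $k$ these points are affinely independent, so by (U) their affine hull is $\operatorname{span}E_k$. The barycentric coordinates of $u^k$ converge to those of $u$, which are positive. Hence $u^k\in E_k$ for large $k$, and $u$ lies in the inner limit.

Such points $u$ are dense in $(v+K)\cap E$, because $v\in\operatorname{ri}E$. Since the inner limit is closed, the claim follows. □

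**Theorem 3.3** *Let $D$ satisfy (U), and let $\bar\Lambda\neq\emptyset$.*

*(a) For every slice $S$ there are a tilt of $f$ and a function $F\in C^\infty$ such that $\bar z$ is not locally optimal for (1.2) and the set of revealing multipliers is exactly $S$.*

*(b) Let (B) hold. For every tilt of $f$ and every $F$ for which $\bar z$ is not locally optimal for (1.2), the set of revealing multipliers equals $\bar\Lambda$ or contains a slice.*

*(c) A nonempty set $T\subseteq\bar\Lambda$ is stably decisive if and only if (B) holds and $T$ meets every slice.*

*Proof* We write $A_k=A(z^k)$.

(a) Let $S$ be given by (3.1) and (3.2). Choose $v^k\in E_k$ with $v^k\to v$, and put $b^k=A_kv^k$. Then $b^k\in N(z^k)$ and $b^k\to\bar b$. By saturation,

$$\Lambda(z^k,b^k)=(v^k+K_k)\cap E_k,$$

and these sets converge to $S$ by Lemma 3.2. Construct the tilt as in the proof of Lemma 2.2(c), and apply Lemma 2.2(a).

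(b) Let $z^k$ be admissible, $b^k\in N(z^k)$ and $b^k\to\bar b$. By the proof of Lemma 2.2(b), it suffices to show that $\operatorname{Ls}\Lambda(z^k,b^k)$ contains a slice. We do this by a descent through faces, in the spirit of facial reduction [4], in which a vanishing remainder may be split off.

*Step 1: a minimal configuration.* A *configuration of dimension $d$* consists of a subsequence, vectors $w^k\in D(z^k)$ with $w^k\to0$, and $d$-dimensional faces $E_k$ saturated at $z^k$, such that

$$q^k:=b^k-A_kw^k\in A_kE_k.$$

By (B), the choice $w^k=0$, $E_k=D(z^k)$ gives a configuration along a suitable subsequence. Fix a configuration with the least possible $d$. Passing to a further subsequence, we may assume (3.1). Choose $e\in\operatorname{ri}E$ and $e^k\in E_k$ with $e^k\to e$.

*Step 2: moving towards the boundary.* Let $\kappa,\varepsilon$ be as in (B). Since $q^k\to\bar b$, there is $\tau>0$ such that $q^k-tA_ke^k\in B(\bar b,\varepsilon)$ for all $t\in[0,\tau]$ and all large $k$. Consider the set of those $t\in[0,\tau]$ for which

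$$q^k-tA_ke^k\in A_kE_k.$$

It contains $0$. For each of its elements $t$, (F1) and (B) provide a multiplier in $\Lambda(z^k,q^k-tA_ke^k)$ of norm at most $\kappa$. By saturation this multiplier lies in $E_k$. Hence the set is closed. Let $t_k$ be its maximum, and choose $s^k\in E_k$ with

$$\|s^k\|\le\kappa,\qquad A_ks^k=q^k-t_kA_ke^k.$$

We may assume $t_k\to\bar t$ and $s^k\to s\in E$.

*Step 3: $\bar t>0$.* Suppose $\bar t=0$. Then $t_k<\tau$ for large $k$. Let $E_k'$ be the smallest face containing $\Lambda(z^k,A_ks^k)$. It is saturated by Lemma 3.1, and $E_k'\subseteq E_k$ because $E_k$ is saturated.

If $E'_k=E_k$, then Lemma 3.1 gives $s'\in\operatorname{ri}E_k$ with $A_ks'=A_ks^k$. Then $s'-\eta e^k\in E_k$ for small $\eta>0$, which contradicts the maximality of $t_k$. So $E_k'$ is a proper face of $E_k$, and $\dim E'_k<d$.

Now $w^k+t_ke^k$ lies in $D(z^k)$ and tends to zero, and

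$$b^k-A_k(w^k+t_ke^k)=A_ks^k\in A_kE_k'.$$

Along a subsequence this is a configuration of dimension less than $d$, a contradiction.

*Step 4: the slice.* Put $v^k=s^k+t_ke^k\in E_k$. Since $\bar t>0$, the limit $v=s+\bar te$ lies in $\operatorname{ri}E$. From $A_kv^k=q^k$ we get $A(\bar z)v=\bar b$. Thus $S=(v+K)\cap E$ is a slice. Moreover,

$$w^k+\big((v^k+K_k)\cap E_k\big)\subseteq\Lambda(z^k,b^k).$$

The sets on the left converge to $S$ by Lemma 3.2. This proves (b).

(c) If $T$ is stably decisive, so is $\bar\Lambda$. Then (B) holds by Lemma 2.2(d), and $T$ meets every slice by (a). The converse follows from (b). □

The first consequence says exactly when a local optimal solution of the MPCC can be trusted without looking at other multipliers.

**Corollary 3.4** *Let $D$ satisfy (U), and let $\bar u\in\bar\Lambda$. Local optimality of $(\bar z,\bar u)$ in (1.3) implies local optimality of $\bar z$ in (1.2), for all $F$ and all tilts of $f$, if and only if (B) holds and $\bar u$ lies in every slice. This is true for every $\bar u\in\bar\Lambda$ if and only if (B) holds and every slice equals $\bar\Lambda$.*

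Now let $C=\mathbb R^p_+$. Let $A_J$ consist of the columns of $A$ with index in $J$, and let $\mathcal J$ be the family of supports of the elements of $\bar\Lambda$.

**Condition (R):** There is a neighborhood $V$ of $\bar z$ such that $\operatorname{rank}A_J(z)=\operatorname{rank}A_J(\bar z)$ whenever $z\in Z\cap V$, $x\ne\bar x$, $J\in\mathcal J$ and $\mathbb R^J_+$ is saturated at $z$.

Rank conditions indexed by faces were introduced for conic programs in [1]. Condition (R) involves only feasible points and only faces that are saturated there.

**Corollary 3.5** *For $C=\mathbb R^p_+$ and $\bar\Lambda\neq\emptyset$, the following are equivalent.*

*(i) The set of vertices of $\bar\Lambda$ is stably decisive.*

*(ii) Some finite or countable subset of $\bar\Lambda$ is stably decisive.*

*(iii) Conditions (B) and (R) hold.*

*Proof* In a limit pair we have $E_k=E=\mathbb R^J_+$ and $\dim K=|J|-\operatorname{rank}A_J(z^k)$ for large $k$. Also $K\subseteq\bar K_J:=\ker A(\bar z)\cap\operatorname{span}E$. The pair yields a slice exactly when $J\in\mathcal J$.

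If (iii) holds, then $K=\bar K_J$ for such pairs. So every slice is a nonempty face $\bar\Lambda\cap\mathbb R^J_+$ of $\bar\Lambda$ and contains a vertex. Theorem 3.3 gives (i), and (i) implies (ii).

Let (ii) hold. Then (B) holds by Theorem 3.3. If (R) fails, there is a limit pair $(\mathbb R^J_+,K)$ with $J\in\mathcal J$ and $K\ne\bar K_J$. Take $h\in\bar K_J\setminus K$ and $v\in\bar\Lambda$ with support $J$. The sets $(v+th+K)\cap\mathbb R^J_+$ with $|t|$ small are uncountably many pairwise disjoint slices. No countable set meets them all, a contradiction. □

Slater's condition implies (B), and the constant rank constraint qualification implies (R). So [6, Corollary 3.3] is a special case. Condition (R) is strictly weaker than constant rank. For example, consider the two constraints $y_2\pm x(y_1-1)\le0$ at $\bar z=0$. The rank of their gradients is not constant. But for $x\ne0$ and $|y_1|<1$ at most one of them is active, so (R) holds.

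Slices need be neither points nor faces of $\bar\Lambda$.

*Example 3.6* Let $X=\mathbb R$, $\bar z=0$, and consider

$$\min_y\{-y_2:\ y_2-xy_1\le0,\ \ y_2\le0,\ \ y_2+xy_1\le0\}.$$

Slater's condition holds, and $\bar\Lambda=\{u\in\mathbb R^3_+:u_1+u_2+u_3=1\}$. For $x\neq0$, the nonempty index sets of saturated faces are $\{1\}$, $\{3\}$ and, at $y=0$, $\{1,2,3\}$. In the last case the kernel is spanned by $(1,-2,1)^\top$. Hence the slices are the sets

$$\{u\in\bar\Lambda:u_3-u_1=s\},\qquad -1\le s\le1.$$

So $T$ is stably decisive if and only if $u\mapsto u_3-u_1$ maps $T$ onto $[-1,1]$. Any path in $\bar\Lambda$ from the first to the third vertex has this property. The set of vertices and the relative interior of $\bar\Lambda$ do not.

*Example 3.7* Let $X=\mathbb R^n$, and let the follower minimize $y\in\mathbb R$ subject to $\|x\|\le y$. Here $g=-(y,x)$ and $C$ is the second-order cone. At $\bar z=0$ we have $\bar\Lambda=\{(1,\omega):\|\omega\|\le1\}$. For $x\ne0$ the cone $D(z)$ is $\{0\}$ or the ray through $(1,-x/\|x\|)$. Hence the slices are the single points $(1,\omega)$ with $\|\omega\|=1$, and a set is stably decisive exactly when it contains this sphere.

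The tilts above are only continuous in $x$. If the leader controls the linear part of the follower's objective, no tilt is needed.

*Remark 3.8* Let $x=(x',x'')\in X'\times\mathbb R^m=X$, let $g$ be independent of $x''$, and let $f=f_0(x',y)+y^\top x''$. Then every decisive set is stably decisive.

Indeed, given $z^k$ and $b^k$ as in Lemma 2.2(c), replace the component $x''$ of $z^k$ by $-b^k-\nabla_yf_0(x'^k,y^k)$. The new points lie in $G$, converge to $\bar z$ and have the multiplier sets $\Lambda(z^k,b^k)$. If their parameter equals $\bar x$ infinitely often, the outer limit is $\bar\Lambda$. Otherwise Lemma 2.2(b) applies. So for such problems Theorem 3.3(c) describes the decisive sets of the given lower level problem.

## 4 The number of upper level variables

For one particular $f$, fewer multipliers may suffice than for all its tilts. We now show that, for definable data, the dimension of the set needed is bounded in terms of the leader's dimension alone. Condition (U) is not required.

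"Definable" refers to a fixed o-minimal structure on the real field. Semialgebraic sets and functions are definable in every such structure. Restrictions to bounded balls of functions analytic on the whole space are definable in the structure $\mathbb R_{\rm an}$. We use the following facts from [16, Chaps. 3, 4].

- The graph of a definable map has the dimension of its domain.
- A nonempty definable set $\Gamma$ satisfies $\dim(\operatorname{cl}\Gamma\setminus\Gamma)<\dim\Gamma$.
- If the fibres of a definable set over a nonempty definable set $P$ have dimension at least $k$, then the set has dimension at least $\dim P+k$.
- A definable function of one variable has one-sided limits in $\mathbb R\cup\{\pm\infty\}$.

Let $W\subseteq\mathbb R^n\times\mathbb R^m$ be open. Let $X_0$ be the set of all $x$ such that $\Lambda(x,y)\ne\emptyset$ for some $(x,y)\in G\cap W$. By (F3) we may write $\Lambda(x)$ for this set. Let $u(x)$ be its element of least norm. For $x\in X_0$ define

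$$T(x)=\{u\in\Lambda(x):\ u=\lim u(x^k)\text{ for some }x^k\in X_0\setminus\{x\}\text{ with }x^k\to x\},$$

and put $T(x)=\{u(x)\}$ if this set is empty. The construction does not involve $F$.

**Theorem 4.1** *Let $X$, $C$, $W$ and the restrictions of $f,g$ to $W$ be definable, and let $\nu=\dim X\ge1$.*

*(a) Let $\bar z\in G\cap W$, and let $\Lambda(\bar z)$ be nonempty and decisive. (It is decisive under the error bound of Theorem 2.3(i), in particular under Slater's condition.) Then $T(\bar x)$ is decisive.*

*(b) For all $x\in X_0$ we have $\dim T(x)\le\nu-1\le n-1$. For $1\le k\le\nu-1$, the points $x$ with $\dim T(x)\ge k$ form a set of dimension at most $\nu-k-1$. Outside a set of dimension at most $\nu-1$ we have $T(x)=\{u(x)\}$.*

*(c) If $n=1$, then $T(x)$ has at most two elements.*

*Proof* (a) Let $z^k$ be an admissible sequence in $G$. By Lemma 2.2(b), $\operatorname{Ls}\Lambda(z^k)\ne\emptyset$. Along a subsequence, therefore, $z^k\in W$, $x^k\in X_0$ and $u(x^k)$ is bounded. An accumulation point of $u(x^k)$ lies in $\Lambda(\bar z)$ by (F2). Hence it lies in $T(\bar x)\cap\operatorname{Ls}\Lambda(z^k)$. Lemma 2.2(b) shows that $T(\bar x)$ is decisive.

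(b) Assume $X_0\neq\emptyset$. By (F1), a point of $Z$ with a multiplier lies in $G$. So $X_0$, $u(\cdot)$ and $T(\cdot)$ are given by first-order formulas in the data on $W$, and they are definable. The graph $\Gamma$ of $u(\cdot)$ has dimension at most $\nu$. Hence $\Gamma'=\operatorname{cl}\Gamma\setminus\Gamma$ has dimension at most $\nu-1$. By construction,

$$T(x)\subseteq\{u(x)\}\cup\Gamma'_x,\qquad\Gamma'_x:=\{u:(x,u)\in\Gamma'\}.$$

For $k\geq0$, the points $x$ for which $\Gamma'_x$ is nonempty of dimension at least $k$ form a set of dimension at most $\nu-1-k$. This set is empty if $k\ge\nu$. All three assertions follow.

(c) On each side of $x$, the definable set $X_0$ either contains or misses a small open interval ending at $x$. In the first case each component of $u(\cdot)$ has a one-sided limit. So each side contributes at most one element to $T(x)$. □

The last example shows that the bound $n-1$ cannot be lowered and that definability cannot be replaced by smoothness. It uses ordinary inequalities and satisfies Slater's condition.

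*Example 4.2* Let $\Delta$ be the standard simplex in $\mathbb R^p$ and let $0\in X$. Take a continuous function $\rho$ that vanishes on $X$ only at $0$, and a map $\theta:X\setminus\{0\}\to\Delta$ such that $\rho\theta$ has a continuous extension. For $y=(y_0,\eta)\in\mathbb R\times\mathbb R^p$ consider

$$\min_y\Big\{\tfrac12\|y\|^2-y_0-\rho(x)\theta(x)^\top\eta:\ \ y_0+\rho(x)\eta_i\le0,\ \ i=1,\dots,p\Big\}.$$

The unique solution is $y=0$. Its multiplier set is $\{\theta(x)\}$ for $x\ne0$ and $\Delta$ for $x=0$. By Lemma 2.2(b), a nonempty set is decisive at $\bar z=0$ if and only if it contains all accumulation points of $\theta(x)$ as $x\to0$.

First take $p=n$, $X=\mathbb R^n_+$, $\rho(x)=x_1+\dots+x_n$ and $\theta(x)=x/\rho(x)$. The data are polynomial, and the only decisive set is $\Delta$, which has dimension $n-1$.

Next take $X=\mathbb R$, any $p\geq 2$, $\rho(x)=e^{-1/x^2}$ and $\theta(x)=\gamma(1/x)$, where

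$$\gamma_i(t)=\cos^2(\omega_it)\prod_{j<i}\sin^2(\omega_jt)\quad(i<p),\qquad\gamma_p(t)=\prod_{j<p}\sin^2(\omega_jt),$$

and $\omega_1,\dots,\omega_{p-1}$ are rationally independent. All derivatives of $\gamma$ are bounded, so the data are $C^\infty$. By Kronecker's theorem every point of $\Delta$ is an accumulation point of $\theta$ at $0$. Thus, with a single upper level variable, no multiplier of a $(p-1)$-dimensional simplex can be omitted.
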